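\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proj}[1]{\Pi_{\W}\left[#1\right]}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Minimax Regret of Distributed Strongly Convex Optimization on Stationary Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ networked processors receives its own i.i.d.\ stream of non-smooth convex costs on a ball in $\mathbb{R}^d$. In every step it evaluates one subgradient, at the model it is currently using, and talks to its neighbors. For $L$-Lipschitz costs with a $\sigma$-strongly convex average, we prove that the minimax regret of node $i$ after $T$ steps is
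$\Theta\big(\frac{L^2}{\sigma}(\Delta_i+\log\min\{d,T\}+\frac{\log T}{n})\big)$.
Here $\Delta_i-1$ is the expected distance, capped at $T$, from $i$ to the nearer of two random nodes. The constants are absolute, the result holds on every connected graph once $d\ge\log^2(2n)$, and one algorithm attains it at all nodes and all horizons. The price of the network is therefore paid only once, whereas for adversarial costs it multiplies $\log T$. The network term disappears for identically distributed streams, and the last term disappears for exact subgradients. The middle term is forced by a single fixed function without noise.
\end{abstract}

\section{Introduction}
We study a network of $n$ processors that must solve
\begin{align}\label{eq:problem}
\underset{w\in\W}{\operatorname{minimize}}\ F(w)=\frac1n\sum_{i=1}^nf_i(w),
\end{align}
where $\W\subset\mathbb{R}^d$ is convex and $f_i$ is the expected cost of the data arriving at node $i$. The costs are Lipschitz and $F$ is strongly convex, but nothing is assumed smooth. The problem is online: the model $w_i(t)$ at which node $i$ evaluates its $t$th subgradient is also the model it deploys, at an excess cost of $F(w_i(t))-F(w^*)$. Tsianos and Rabbat~\cite{TR} proposed distributed online gradient descent (DOGD) for this class of costs, in the online, stochastic and batch settings. Their rate is $O(\log(\sqrt nT)/T)$ divided by the spectral gap of the network. Such a bound only gets worse as nodes are added. It leaves open how much a network must cost and how much it can help.

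On one processor, online gradient descent has regret $O(\log T)$~\cite{HAK}. Matching lower bounds use changing costs~\cite{ABRT} or noise~\cite{HK}. On a network with spectral gap $\rho$ and adversarial costs, Wan et al.~\cite{Wan} obtain regret $O(\rho^{-1/2}\log n\log T)$ per node, and they show that the product $\rho^{-1/2}\log T$ cannot be avoided. The data streams that motivate~\cite{TR}, however, are stationary. For stationary \emph{smooth} problems the network is known to affect only lower order terms~\cite{POP,KAK,SY}. For non-smooth problems, the methods of~\cite{LLZ,Scaman,LFYL} move the spectral gap to a lower order term in the error of a final output. Those guarantees do not concern the points that are queried, and their leading term does not decrease with $n$. Randomized smoothing~\cite{DBW,Scaman} profits from more samples per step, but it multiplies the communication delay by a power of $d$. The plain distributed subgradient method with step size $1/\sqrt t$ can remain network dependent forever~\cite{Ols}. Additive costs of delay or of a network are familiar from stochastic multi-armed bandits~\cite{JGS,MKR}.

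This paper determines the minimax regret for stationary streams. At node $i$ it is, up to absolute constants,
\begin{align}\label{eq:answer}
\frac{L^2}{\sigma}\Big(\underbrace{\Delta_i}_{\text{heterogeneity}}+\underbrace{\log\min\{d,T\}}_{\text{non-smoothness}}+\underbrace{\frac{\log T}{n}}_{\text{noise}}\Big),
\end{align}
where $\Delta_i$, defined in~\eqref{eq:Delta}, is at most one plus the diameter. On a ring, for example, the adversarial regret grows like $n\log T$, while~\eqref{eq:answer} is of order $n+\log d+(\log T)/n$. To our knowledge, neither an upper bound that separates the three effects nor a logarithmic lower bound for a fixed noiseless function was available before.

The main difficulty is that $\Delta_i$ can be much smaller than the diameter, and even than the mean distance. An optimal method can neither wait for remote nodes nor ignore them. We give an accelerated method in which every node works at a rate set by its own distance, and in which all queries stay close to good models.

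Section~\ref{sec:model} sets up the problem. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:analysis} proves the upper bound. Section~\ref{sec:ext} treats identical streams and general convex costs. The lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:future} lists what remains open.

\section{Online Convex Optimization on Stationary Streams}\label{sec:model}
Node $i$ receives data $x_i(1),x_i(2),\dots$ drawn from an unknown distribution $\mathcal D_i$. All data points are independent. A query at $w\in\W$ in step $t$ returns a vector $\hat g_i(w,x_i(t))$, whose mean we denote by $g_i(w)$. In the \emph{batch} setting the query returns $g_i(w)$ exactly. Norms are Euclidean, $\Pi_\W$ is the projection onto $\W$, and $c,C$ are positive absolute constants that may change from line to line.

\subsection{Assumptions}
\begin{ass}\label{a:lip}
The set $\W$ is compact and convex, has diameter $D>0$, and contains a ball of radius $D/\gamma$. Each $f_i$ is convex on $\W$. For all $w\in\W$, the vector $g_i(w)$ is a subgradient of $f_i$ at $w$, and $\E\norm{\hat g_i(w,x_i(t))}^2\le L^2$.
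\end{ass}
\begin{ass}\label{a:graph}
The communication graph $G$ is undirected and connected.
\end{ass}
\begin{ass}\label{a:sc}
The average $F$ is $\sigma$-strongly convex on $\W$.
\end{ass}

In particular, each $f_i$ is $L$-Lipschitz. A ball has $\gamma=2$. A standard example is the $\ell_2$-regularized hinge loss of~\cite{TR}, where now each node may see a different population.

\subsection{Distributed Protocols and Regret}
In step $t$, node $i$ chooses $w_i(t)\in\W$, makes one query at that point, and then exchanges messages with its neighbors. The nodes know $G,\W,L,\sigma$ and which setting they are in, and they may randomize. With $w^*$ a minimizer of $F$, the regret of node $i$ is
\begin{align}
R_i(T)=\sum_{t=1}^T\E\big[F(w_i(t))-F(w^*)\big].
\end{align}
For identically distributed streams, $\sum_iR_i(T)$ is the expected network regret of~\cite{TR}, measured against $w^*$.

Let $\pi_i(r)$ be the fraction of nodes at distance at least $r$ from $i$. For independent uniformly random nodes $j,j'$, define
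\begin{align}\label{eq:Delta}
\Delta_i=1+\sum_{r=1}^T\pi_i(r)^2=1+\E\min\{\dist(i,j),\dist(i,j'),T\}.
\end{align}
For large $T$ this is of order $n$ on a ring, $\sqrt n$ on a square grid, and $\log n$ on a bounded-degree expander. If a path of length $n^{2/3}$ is attached to a clique, the clique nodes have $\Delta_i=O(1)$, although their mean distance to the other nodes is of order $n^{1/3}$.

\section{Algorithm}\label{sec:alg}
We call the method \emph{multirate online gradient descent} (MOGD). Let $\varrho_i$ be the smallest radius of a ball around $i$ that holds more than $n/2$ nodes. Choose a root $o$ that minimizes $\varrho_o$, fix a shortest-path tree from $o$, and put $r_i=\dist(o,i)$.

\subsection{Rounds and Blocks}
As in~\cite{TR,HK}, time is divided into rounds of geometrically growing length. Round $k\ge1$ starts from a point $\hat w^k$, where $\hat w^1\in\W$ is arbitrary. It lasts $5N$ steps, with
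\[
N=N_k=8^k,\qquad b=b_k=2^k,\qquad A=N/32.
\]
Node $i$ is \emph{active} if $r_i\le N$. Its block length $B_i$ is then the smallest power of two that is at least $\max\{b,r_i\}$. The other nodes are \emph{silent} and have $B_i=N$. With $\mu=\sigma/256$, set
\begin{align}\label{eq:params}
\bar B=\frac1n\sum_iB_i,\qquad \kappa_i=\mu N\Big(\frac1{B_i}+\frac1{\bar B}\Big),\qquad\lambda_i=\frac{\kappa_iA}{64\chi_iB_i}.
\end{align}
The number $\chi_i\ge1$ depends on the local routine of node $i$, described below. Silent nodes have $\chi_i=1$.

The root sets $z(s)=\hat w^k$ for $s\le0$. For $s=1,\dots,N$ it computes
\begin{align}\label{eq:root}
z(s)=\proj{\frac{\sum_i\big(\kappa_iz(s-4B_i)-v_i(s)\big)}{\sum_i\kappa_i}},\qquad
\bar z(s)=\frac{A\hat w^k+\sum_{\tau=1}^sz(\tau)}{A+s}.
\end{align}
Here $v_i(s)$ is the reply of node $i$, which is zero for a silent node. An active node splits $\{1,\dots,N\}$ into blocks $(p,p+B_i]$. For each block it predicts $\bar z(p+B_i)$ by
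\begin{align}\label{eq:predict}
y=\bar z(p+B_i)-\frac1{A+p+B_i}\sum_{\tau=p-3B_i+1}^{p+B_i}\big(z(\tau)-z(\tau-4B_i)\big).
\end{align}
This replaces each recent iterate by an older one. So $y$ is a convex combination of $\hat w^k$ and of iterates $z(\tau)$ with $\tau\le p-3B_i$. The node makes $B_i$ queries near $y$ and produces one vector, which serves as $v_i(s)$ throughout the block.

\subsection{Local Routines}
A routine receives $y\in\W$, a number $\lambda>0$ and a budget of $B$ queries. We write $w_j$ for its queries and $\hat g_j$ for the answers.

\emph{Lazy projection} ($\chi=1$). Start from $h_0=0$. For $j=1,\dots,B$, query $w_j=\proj{y-h_{j-1}/\lambda}$ and set $h_j=h_{j-1}+\frac2{j+1}(\hat g_j-h_{j-1})$. Reply $v=\lambda(y-\proj{y-h_B/\lambda})$.

\emph{Smoothing} ($\chi=\gamma d$). Let $\beta=\min\{1,L/(\lambda D)\}$. Query $w_j=(1-\beta)y+\beta Y_j$, with $Y_j$ independent and uniform in the ball of Assumption~\ref{a:lip}. Reply $v=\frac{1-\beta}B\sum_j\hat g_j$.

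\emph{Cutting planes} ($\chi=1$, batch setting only). Let $\mathcal K_1=\{w\in\W:\norm{w-y}\le L/\lambda\}$. Query the center of gravity $w_j$ of $\mathcal K_j$. Put $h_j=\hat g_j+\lambda(w_j-y)$ and $\mathcal K_{j+1}=\{w\in\mathcal K_j:\ip{h_j}{w-w_j}\le0\}$. Finally, choose a probability vector $(\omega_j)$ that minimizes $\max_{w\in\mathcal K_1}\sum_j\omega_j\ip{h_j}{w_j-w}$, and reply $v=\lambda(y-\sum_j\omega_jw_j)$.

With noisy subgradients, a round is \emph{late} if $b\ge(\gamma d)^2$. In late rounds the nodes with $B_i=b$ use smoothing. In the batch setting, a round is late if $b\ge d^2$, and then all active nodes use cutting planes. In every other case, active nodes use lazy projection.

\subsection{Schedule}
Algorithm~\ref{alg} gives the timing, which is feasible because $r_i\le B_i\le N$ for active nodes. The iterate $z(p-3B_i)$ reaches node $i$ before step $3N+p-2B_i+1$, and so does $\hat w^k$. The reply is ready in step $3N+p-B_i$, before it must first be sent.

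\begin{algorithm}[t]
\caption{Round $k$ of MOGD (steps are numbered $1,\dots,5N$)}\label{alg}
\begin{algorithmic}[1]
\State In steps $1,\dots,N$, the point $\hat w^k$ is sent down the tree to the active nodes.
\State At the start of step $3N+s$, $1\le s\le N$, the root computes $z(s)$ by~\eqref{eq:root} and sends it down.
\State For block $(p,p+B_i]$, active node $i$ runs its routine on $(y,\lambda_i,B_i)$ in steps $3N+p-2B_i+1,\dots,3N+p-B_i$. These are its \emph{working steps}.
\State In step $3N+s-r_i$, active node $i\ne o$ sends its parent the sum of $v_j(s)$ over its subtree.
\State In the last $N$ steps, $\hat w^{k+1}=\bar z(N)$ is sent to the active nodes.
\State Outside its working steps, a node plays $\hat w^k$ if it knows this point, and $\hat w^1$ otherwise.
\end{algorithmic}
\end{algorithm}

All block lengths are multiples of $b$. Hence $v_i(s)$ and, by induction, $z(s)$ change only once every $b$ indices, and repeated values need not be sent. Each tree edge thus carries $O(T^{2/3})$ vectors in $T$ steps. Communication that thins out over time in this way was proposed as future work in~\cite{TR}.

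Several ingredients are borrowed. The pair $(z,\bar z)$ is the usual one in accelerated methods~\cite{Tseng}. Prediction has been used to explain acceleration~\cite{WA} and to compensate for delay~\cite{Flas}, and stale iterates are averaged in~\cite{MIMA}. Moreau smoothing of the local costs was suggested in~\cite{AS}. The three routines adapt~\cite{Bach}, \cite{DBW} and~\cite{NOR}. The new step is to match the lags in~\eqref{eq:root} to the predictions~\eqref{eq:predict}. The update then cancels the prediction errors of all time scales at once.

\section{Convergence Analysis}\label{sec:analysis}
\begin{thm}\label{thm:main}
Under Assumptions~\ref{a:lip}--\ref{a:sc}, MOGD satisfies, for every node $i$ and every $T\ge1$,
\begin{align}
R_i(T)\le C\frac{L^2}\sigma\Big(\Delta_i+\log\min\{\gamma d,T\}+\frac{\log T}n\Big).
\end{align}
In the batch setting, $R_i(T)\le C\frac{L^2}\sigma\big(\Delta_i+\log\min\{d,T\}\big)$.
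\end{thm}

\textit{Remark 1:} The regret is always at most $C\frac{L^2}{\sigma}(\Delta_i+\log T)$, whatever the dimension and the shape of $\W$. In the batch setting it stays bounded as $T\to\infty$.

\textit{Remark 2:} Theorem~\ref{thm:lower} shows that both bounds are optimal up to absolute constants on a ball when $d\ge\log^2(2n)$. For smaller $d$, the remaining gap is an additive $O(\frac{L^2}{\sigma}\log\log(3n))$.

\subsection{Properties of Strongly Convex Functions}
Strong convexity and the Lipschitz bound give $\frac\sigma2\norm{w-w^*}^2\le F(w)-F(w^*)\le L\norm{w-w^*}$. As in~\cite[Lemma~1]{TR}, it follows that on $\W$
\begin{align}\label{eq:basic}
\norm{w-w^*}^2\le\frac2\sigma\big(F(w)-F(w^*)\big),\qquad F(w)-F(w^*)\le\frac{2L^2}\sigma,\qquad D\le\frac{4L}\sigma.
\end{align}

\subsection{The Local Routines}
Each routine gives an inexact first-order model, in the spirit of~\cite{DGN}, of a smooth function close to $f_i$. The following lemma is proved in the Appendix.

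\begin{lemma}\label{lem:local}
Fix a node $i$, a routine, $\lambda$ and $B$. There is a convex function $\phi$ with $|\phi-f_i|\le L^2/\lambda$ on $\W$ such that the following hold for every input $y\in\W$.
\begin{enumerate}
\item Every query lies in $\W$ and satisfies $\E\norm{w_j-y}\le L/\lambda$. Also $\E\norm v^2\le L^2$.
\item $v=\nabla\ell+\xi$, where $\ell$ is a random affine function, $\E\xi=0$ and $\E\norm\xi^2\le2L^2/B$. For cutting planes, $\xi=0$.
\item There is a random $\Gamma\ge0$ with $\E\Gamma\le\delta L^2/(\lambda B)$ such that
\[
\ell(w)\le\phi(w)\le\ell(w)+\chi\lambda\norm{w-y}^2+\Gamma\qquad\text{for all }w\in\W.
\]
\end{enumerate}
Here $\delta=72$ for lazy projection, $\delta=0$ for smoothing, and $\delta=6(\lambda BD/L)e^{-B/(6d)}$ for cutting planes. In particular, $\chi\delta=\delta$ in all cases.
\end{lemma}

\subsection{Analysis of One Round of MOGD}
Fix a round $k$, and give silent nodes $\delta_i=0$. Let $J$ be the number of distinct block lengths among the active nodes that do not use cutting planes. Define
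\begin{align}\label{eq:eps}
M_i=\frac{\chi_iB_i\min\{B_i,\bar B\}}N,\qquad
\varepsilon_k=\frac{L^2}{\mu N}\Big(\frac1n\sum_i(M_i+\delta_i)+\frac Jn\Big),
\end{align}
and let $e_k=\E[F(\hat w^k)-F(w^*)]$ and $q_k=\E\norm{\hat w^k-w^*}^2$. The next lemma holds for any $\mu>0$ and does not use Assumption~\ref{a:sc}.

\begin{lemma}\label{lem:round}
Let $H_k=e_k/32+4\mu q_k+C_0\varepsilon_k$, for a suitable absolute constant $C_0$. Then $e_{k+1}\le H_k$. Moreover, the regret of an active node $i$ in its $N$ working steps is at most
\begin{align}\label{eq:work}
C\Big(NH_k+LB_i\min\big\{D,\sqrt{H_k/\mu}\big\}+\frac{L^2M_i}\mu\Big).
\end{align}
\end{lemma}
\begin{IEEEproof}
Fix $s\in\{1,\dots,N\}$. Write $a_s=A+s\le33A$ and $\zeta_i(\tau)=z(\tau)-z(\tau-4B_i)$, which vanishes for $\tau\le0$. Put
\[
Q_i(s)=\sum_{\tau=1}^s\norm{\zeta_i(\tau)}^2,\qquad U_i(s)=\sum_{\tau=s-4B_i+1}^s\norm{z(\tau)-w^*}^2.
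\]

\emph{Step 1: the root.} The projection in~\eqref{eq:root} gives $\sum_i\ip{v_i(\tau)+\kappa_i\zeta_i(\tau)}{z(\tau)-w^*}\le0$. We also have
\[
2\ip{\zeta_i(\tau)}{z(\tau)-w^*}=\norm{\zeta_i(\tau)}^2+\norm{z(\tau)-w^*}^2-\norm{z(\tau-4B_i)-w^*}^2.
\]
Summing over $\tau$ yields
\begin{align}\label{eq:step1}
\sum_i\sum_{\tau=1}^s\ip{v_i(\tau)}{z(\tau)-w^*}\le\sum_i\frac{\kappa_i}2\Big(4B_i\norm{\hat w^k-w^*}^2-U_i(s)-Q_i(s)\Big).
\end{align}

\emph{Step 2: one node.} We drop the index $i$. Let $s'=B\lfloor s/B\rfloor$ if the node is active, and $s'=0$ if it is silent. Consider a block $(p,p+B]$ with $p+B\le s'$, and the objects $\ell,\xi,\Gamma$ that Lemma~\ref{lem:local} attaches to it. We have $a_{p+B}\bar z(p+B)=a_p\bar z(p)+\sum_{\tau=p+1}^{p+B}z(\tau)$. Since $\ell$ is affine and $\ell\le\phi$,
\begin{align*}
a_{p+B}\,\phi(\bar z(p+B))\le{}&a_p\,\phi(\bar z(p))+B\phi(w^*)+\sum_{\tau=p+1}^{p+B}\ip{v-\xi}{z(\tau)-w^*}\\
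&+a_{p+B}\big(\chi\lambda\norm{\bar z(p+B)-y}^2+\Gamma\big).
\end{align*}
By~\eqref{eq:predict} and the Cauchy--Schwarz inequality,
\[
a_{p+B}\norm{\bar z(p+B)-y}^2\le\frac{4B}A\sum_{\tau=p-3B+1}^{p+B}\norm{\zeta(\tau)}^2.
\]
Each $\tau$ lies in at most four of these windows. The quadratic terms of all blocks therefore add up to at most $16\chi\lambda BQ(s)/A=\kappa Q(s)/4$.

At most $B$ indices lie in $(s',s]$. For these we use convexity, $a_sf(\bar z(s))\le a_{s'}f(\bar z(s'))+\sum_{\tau=s'+1}^sf(z(\tau))$, together with
\[
f(z(\tau))-f(w^*)-\ip{v(\tau)}{z(\tau)-w^*}\le\frac\kappa4\norm{z(\tau)-w^*}^2+\frac{(L+\norm{v(\tau)})^2}\kappa,
\]
which follows from the Lipschitz bound. Now telescope over the blocks and replace $\phi$ by $f$. Writing $\xi(\tau)$ for the noise of the block that contains $\tau$, we obtain
\begin{align}\label{eq:step2}
a_s\big[f(\bar z(s))-f(w^*)\big]\le{}&A\big[f(\hat w^k)-f(w^*)\big]+\sum_{\tau=1}^s\ip{v(\tau)}{z(\tau)-w^*}\notag\\
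&-\sum_{\tau=1}^{s'}\ip{\xi(\tau)}{z(\tau)-w^*}+\frac\kappa4\big(Q(s)+U(s)\big)+X,
\end{align}
where the remainder satisfies
\[
\E X\le\frac{2a_sL^2}\lambda+\frac{a_sN\delta L^2}{\lambda B^2}+\frac{4BL^2}\kappa\le C\frac{L^2}\mu(M+\delta).
\]
The last inequality uses $a_s/\lambda\le C\chi B/\kappa$ and $1/\kappa\le\min\{B,\bar B\}/(\mu N)$.

\emph{Step 3: the noise.} Consider the $m$ active nodes that have a given block length $B$. They share $\kappa$, $\zeta$, $s'$ and their inputs $y$. Let $\Xi(\tau)$ be the sum of their noise terms $\xi_i(\tau)$. The routines for block $(p,p+B]$ use fresh randomness, independent across nodes. So for $\tau$ in this block, conditionally on $\hat w^k$ and on the iterates up to index $p-3B$, the vector $\Xi(\tau)$ has mean zero and second moment at most $2mL^2/B$. Since $\tau-4B\le p-3B$,
\[
-\E\ip{\Xi(\tau)}{z(\tau)-w^*}=-\E\ip{\Xi(\tau)}{\zeta(\tau)}\le\frac{m\kappa}4\E\norm{\zeta(\tau)}^2+\frac{2L^2}{\kappa B}.
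\]
Recall that $\kappa B\ge\mu N$. Summed over all nodes, the noise terms in~\eqref{eq:step2} thus have expectation at most $\sum_i\frac{\kappa_i}4\E Q_i(s)+2JL^2/\mu$.

\emph{Step 4: cancellation.} Average~\eqref{eq:step2} over the nodes, and insert~\eqref{eq:step1} and Step~3. All terms $Q_i(s)$ cancel. Since $\frac1n\sum_i\kappa_iB_i=2\mu N$, what remains is
\begin{align}\label{eq:master}
a_s\E\big[F(\bar z(s))-F(w^*)\big]+\frac1{4n}\sum_i\kappa_i\E U_i(s)\le NH_k.
\end{align}
The case $s=N$ gives $e_{k+1}\le H_k$. For every $s$ we get $\E[F(\bar z(s))-F(w^*)]\le32H_k$.

\emph{Step 5: the queries.} Each $\tau\in\{1,\dots,N\}$ either appears in $4B_i$ of the sums $U_i(1),\dots,U_i(N)$ or appears in $U_i(N)$. Hence
\[
\sum_{s=1}^NU_i(s)+NU_i(N)\ge B_i\sum_{\tau=1}^N\norm{z(\tau)-w^*}^2.
\]
Multiply by $\kappa_i/(4n)$, sum over $i$ and apply~\eqref{eq:master}. This gives $\sum_{\tau=1}^N\E\norm{z(\tau)-w^*}^2\le4NH_k/\mu$. Also $q_k\le H_k/\mu$. So for every node,
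\[
\sum_{\tau=1}^N\E\norm{\zeta_i(\tau)}\le CN\min\big\{D,\sqrt{H_k/\mu}\big\}.
\]
A query $w$ made for block $(p,p+B_i]$ satisfies
\[
F(w)\le F(\bar z(p+B_i))+L\norm{\bar z(p+B_i)-y}+L\norm{y-w}.
\]
By~\eqref{eq:predict} and Lemma~\ref{lem:local}, the working steps therefore cost at most
\[
32NH_k+\frac{4LB_i}A\sum_{\tau=1}^N\E\norm{\zeta_i(\tau)}+\frac{NL^2}{\lambda_i}.
\]
Since $N/\lambda_i\le CM_i/\mu$, this proves~\eqref{eq:work}.
\end{IEEEproof}

\subsection{Bounding the Network Terms}
From now on, sums over $k$ range over the rounds that begin by step $T$. These rounds have $N_k\le8T$.

\begin{lemma}\label{lem:net}
For every node $i$ we have $r_i\le2\varrho_i$ and $\min\{r_i,T\}\le8\Delta_i$. Moreover, with $B_i$ and $\bar B$ taken in round $k$,
\[
\sum_k\Big(\frac{\bar B^2}{N_k}+\pi_o(b_k)\Big)\le C\Delta_i,\qquad\sum_{k:\,N_k\ge r_i}\frac{B_i^2}{N_k}\le C\Delta_i.
\]
\end{lemma}
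\begin{IEEEproof}
Two balls that each hold more than half of the nodes intersect. Hence $r_i\le\varrho_o+\varrho_i\le2\varrho_i$. For $1\le r\le\varrho_i$ we have $\pi_i(r)\ge1/2$, so $\Delta_i\ge\min\{\varrho_i,T\}/4$. This gives $\min\{r_i,T\}\le8\Delta_i$. The triangle inequality in~\eqref{eq:Delta} then gives $\Delta_o\le\Delta_i+\min\{r_i,T\}\le9\Delta_i$.

Every node $j$ has $B_j\le b+2\min\{r_j,N\}$, so $\bar B\le b+2\sum_{r=1}^N\pi_o(r)$. By Cauchy--Schwarz, $(\sum_{r=1}^N\pi_o(r))^2\le2\sqrt N\sum_{r=1}^N\sqrt r\,\pi_o(r)^2$. Using $b_k^2/N_k=2^{-k}$, we find
\[
\sum_k\frac{\bar B^2}{N_k}\le2+16\sum_{r=1}^{8T}\sqrt r\,\pi_o(r)^2\sum_{k:\,N_k\ge r}N_k^{-1/2}\le2+32\sum_{r=1}^{8T}\pi_o(r)^2.
\]
This is at most $C\Delta_o$ because $\pi_o$ is non-increasing. Similarly,
\[
\pi_o(b)\le\frac1b+b\,\pi_o(b)^2\le\frac1b+2\sum_{b/2<r\le b}\pi_o(r)^2,
\]
and these bounds sum over $k$ to at most $C\Delta_o$.

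Finally, $B_i^2\le2b^2+8r_i^2$, so the last sum in the lemma is at most $C(1+r_i)$. It is empty unless $r_i\le8T$, and in that case $r_i\le64\Delta_i$.
\end{IEEEproof}

\subsection{Analysis of MOGD over Multiple Rounds}
By~\eqref{eq:basic} and $\mu=\sigma/256$, we have $4\mu q_k\le e_k/32$. Thus $e_{k+1}\le H_k\le e_k/16+C_0\varepsilon_k$. Multiplying by $N_{k+1}=8N_k$ gives $N_{k+1}e_{k+1}\le\frac12N_ke_k+8C_0N_k\varepsilon_k$, and therefore
\begin{align}\label{eq:multi}
\sum_kN_k(e_k+H_k)\le C\Big(\frac{L^2}\sigma+\sum_kN_k\varepsilon_k\Big).
\end{align}
Nodes with $\chi_i=1$ contribute at most $\bar B^2/N$ to the average of the $M_i$. A smoothing node has $M_i\le\gamma d\,b^2/N=\gamma d/b\le b^{-1/2}$. So~\eqref{eq:eps} gives
\begin{align}\label{eq:eta}
N_k\varepsilon_k\le C\frac{L^2}\sigma\Big(\frac{\bar B^2}{N_k}+\eta_k\Big),\qquad
\eta_k=\begin{cases}
1&\text{round $k$ not late},\\
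b_k^{-1/2}+\pi_o(b_k)+1/n&\text{late, noisy},\\
b_k^6e^{-\sqrt{b_k}/6}&\text{late, batch}.
\end{cases}
\end{align}
In the first case we used $\delta_i\le72$ and $J\le n$. In the second, at most $n\pi_o(b)$ nodes use lazy projection, so $J\le1+n\pi_o(b)$. In the third we used $J=0$, $\lambda_iB_i\le\sigma N^2=\sigma b^6$, $D\le4L/\sigma$ and $B_i/d\ge\sqrt b$.

\subsection{Proof of Theorem~\ref{thm:main}}
At most $C(1+\log T)$ rounds begin by step $T$. Of these, at most $C(1+\log\min\{\gamma d,T\})$ are not late, with $d$ in place of $\gamma d$ in the batch setting. By~\eqref{eq:eta} and Lemma~\ref{lem:net}, the right side of~\eqref{eq:multi} is within the bound claimed for $R_i(T)$.

It remains to count the steps of node $i$. Round~1 and the rounds with $N_{k-1}<r_i$ account for at most $\min\{T,C(1+r_i)\}\le C\Delta_i$ of the first $T$ steps. Each of these costs at most $2L^2/\sigma$.

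In every other round, node $i$ is active and knows $\hat w^k$ from the start. Excess costs are non-negative, so we may count the last round in full. The non-working steps of round $k$ cost $4N_ke_k$. For the working steps we use~\eqref{eq:work} and
\[
LB_i\sqrt{H_k/\mu}\le N_kH_k+\frac{L^2B_i^2}{\mu N_k},\qquad M_i\le\frac{B_i^2}{N_k}+b_k^{-1/2}.
\]
Summing over $k$ with~\eqref{eq:multi} and Lemma~\ref{lem:net} completes the proof.\hfill$\blacksquare$

\section{Extension to Identical Streams and to General Convex Costs}\label{sec:ext}
When all nodes sample the same distribution, the topology does not matter at all.

\begin{thm}\label{thm:iid}
If in addition $f_1=\dots=f_n$, a variant of MOGD satisfies both bounds of Theorem~\ref{thm:main} with $\Delta_i$ replaced by $1$.
\end{thm}
\begin{IEEEproof}
In round $k$, choose a maximal set of roots at pairwise distances greater than $b$, and grow a breadth-first forest from them. Each tree has depth at most $b$. It contains the ball of radius $b/2$ around its root, and hence at least $\min\{n,b/2\}$ nodes.

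Each tree runs the round separately. It starts from the output that its root received in the previous round. Outside its working steps, a node plays the output that it received in the previous round.

Every tree has objective $F$, so Lemma~\ref{lem:round} applies to it with $B_i=\bar B=b$. Let $e_k$ be the largest expected error of an output of round $k-1$, and take the largest $\varepsilon_k$ and $H_k$ over the trees. Then~\eqref{eq:multi} and~\eqref{eq:eta} hold with $\bar B^2/N_k=2^{-k}$, and with $2/b_k$ in place of $\pi_o(b_k)$. All nodes are always active, and the steps are counted as before.
\end{IEEEproof}

Without strong convexity, the gain over the adversarial setting is polynomial in the size of the network. Let $\bar r_i=\frac1n\sum_j\dist(i,j)$.

\begin{thm}\label{thm:convex}
Let Assumptions~\ref{a:lip} and~\ref{a:graph} hold. Run MOGD with lazy projection throughout, and with $\mu=\frac LD(\bar B/N+N^{-1/2})$ in each round. Then for all $i$ and $T$,
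\[
R_i(T)\le CLD\big(\sqrt T+\bar r_i\log(2T)\big).
\]
\end{thm}
\begin{IEEEproof}
Here $q_k\le D^2$ and $\varepsilon_k\le C\frac{L^2}\mu(\bar B^2/N^2+1/N)\le C\mu D^2$. Thus $e_{k+1}\le H_k\le e_k/32+C\mu D^2$. Since $e_1\le LD$, the argument for~\eqref{eq:multi} gives
\[
\sum_kN_k(e_k+H_k)\le CLD\sum_k\big(\bar B+\sqrt{N_k}\big).
\]
The last two terms of~\eqref{eq:work} are each at most $LDB_i$. The first $C(1+r_i)$ steps cost at most $LD$ each. To conclude, use $\bar B\le\sqrt N+2\bar r_o$ and $B_i\le\sqrt N+2r_i$, together with $r_i\le2\varrho_i\le4\bar r_i$ and $\bar r_o\le r_i+\bar r_i$.
\end{IEEEproof}

On a ring this bound is of order $\sqrt T+n\log T$, while adversarial costs force order $\sqrt{nT}$ for $T\ge n$~\cite{Wan}.

\section{Lower Bounds}\label{sec:lower}
The bounds in this section allow randomization, unlimited computation, messages of any size, and access to function values.

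\begin{thm}\label{thm:lower}
Let $\W$ be the ball of radius $L/(3\sigma)$ around the origin of $\mathbb{R}^d$. Fix a connected graph, a node $i$, a horizon $T$ and an algorithm. There are instances satisfying Assumptions~\ref{a:lip}--\ref{a:sc}, with every $f_j$ $\sigma$-strongly convex, of each of the following kinds.
\begin{enumerate}
\item[(a)] Subgradients are exact, and $R_i(T)\ge c\frac{L^2}\sigma\Delta_i$.
\item[(b)] Subgradients are exact, all $f_j$ are equal, and $R_i(T)\ge c\frac{L^2}\sigma\max\big\{1,\log\min\{T,d/\log(2n)\}\big\}$.
\item[(c)] All streams have the same distribution, and $R_i(T)\ge c\frac{L^2}\sigma\cdot\frac{\log T}n$.
\end{enumerate}
\end{thm}

If $d\ge\log^2(2n)$, then $d/\log(2n)\ge\sqrt d$. The worst admissible instance among these therefore matches each of the four bounds in Theorems~\ref{thm:main} and~\ref{thm:iid}.

By rescaling, we may take $\sigma=1$ and $L=3$, so that $\W$ is the unit ball. It suffices to bound the expected regret on a random instance. Let $u$ be a fixed unit vector. If every node has the cost $\frac12\norm w^2\pm\ip uw$, with one common random sign, then the first step alone costs at least $1/2$. We may thus ignore additive constants in (a) and (b).

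\subsection{Heterogeneity}
Let $m=\lfloor\log_2T\rfloor$. For $0\le l<m$, shell $l$ consists of the nodes at distance in $[2^l,2^{l+1})$ from $i$. Shell $m$ consists of those at distance at least $2^m$. Let $\nu_l$ be the fraction of nodes in shell $l$.

Draw independent uniform signs $\epsilon_l$. Give the nodes of shell $l$ the cost $\frac12\norm w^2-\epsilon_l\ip uw$, and give node $i$ the cost $\frac12\norm w^2$. Then $w^*=\sum_l\nu_l\epsilon_lu$ and $F(w)-F(w^*)=\frac12\norm{w-w^*}^2$.

The point $w_i(t)$ does not depend on any sign $\epsilon_l$ with $2^l\ge t$. Step $t$ therefore costs at least $\frac12\sum_{l:\,2^l\ge t}\nu_l^2$, and $R_i(T)\ge\frac12\sum_l2^l\nu_l^2$. On the other hand, Cauchy--Schwarz with $c_0=(1-2^{-1/2})^{-1}$ gives
\[
\Delta_i-1\le\sum_{j=0}^m2^j\Big(\sum_{l\ge j}\nu_l\Big)^2\le c_0\sum_{j=0}^m2^j\sum_{l\ge j}2^{(l-j)/2}\nu_l^2\le c_0^2\sum_l2^l\nu_l^2.
\]
This proves (a).

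\subsection{Non-smoothness}
The classical $\Omega(1/t)$ bound on the optimization error uses a different function for each $t$, so it cannot be summed over $t$. We need one function that is hard at all times. We take a sequence of quadratics like those played by the adversary of~\cite{ABRT} and form their maximum, with offsets that reveal one piece per step. Random directions hide the later pieces from parallel queries, as in~\cite{Nem}.

We keep a parameter $\theta\in(0,1]$ and work on the ball of radius $\sqrt\theta$. Part (b) uses $\theta=1$. Put $\alpha_j=[(1+2\theta)(j+1/\theta)]^{-1}$. Then
\begin{align}\label{eq:alpha}
\alpha_j-\alpha_{j+1}=(1+2\theta)\alpha_j\alpha_{j+1}\ge(1+\theta/2)\alpha_j^2,\qquad\text{so}\quad\sum_{l\ge j}\alpha_l^2\le\alpha_j\le\theta.
\end{align}
For $K\le\min\{T,d\}$, draw a uniformly random orthonormal system $u_1,\dots,u_K$. Give every node the cost
\[
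f=\max_{j\le K}\psi_j,\qquad\psi_j(w)=\frac12\norm{w-p_j}^2+\ip{u_j}w+\frac{\alpha_j}2,\qquad p_j=-\sum_{l<j}\alpha_lu_l.
\]
A query returns the value and the gradient of the first maximizing piece. By~\eqref{eq:alpha}, $\norm{p_j}\le\sqrt\theta$. So $f$ is $1$-strongly convex, and the returned gradients have norm at most $1+2\sqrt\theta$. Also
\[
\psi_j(p_{K+1})=\frac12\sum_{l=j}^K\alpha_l^2-\alpha_j+\frac{\alpha_j}2\le0
\]
for every $j$, and hence $f(w^*)\le0$.

Let $\eta=\theta\alpha_K^2/9$. Call $w$ \emph{$t$-blind} if $|\ip{u_j}w|\le\eta$ for all $t\le j\le K$. For such a point and $t\le j<K$,
\[
\psi_{j+1}(w)-\psi_j(w)=\ip{u_{j+1}}w-(1-\alpha_j)\ip{u_j}w+\frac{\alpha_j^2-(\alpha_j-\alpha_{j+1})}2\le2\eta-\frac{\theta\alpha_j^2}4<0.
\]
So the answer at a $t$-blind point is the same for $f$ as for $\max_{j\le t}\psi_j$. Moreover,
\begin{align}\label{eq:blind}
f(w)-f(w^*)\ge\psi_t(w)\ge\frac{\alpha_t}2-\eta\ge\Big(1-\frac\theta4\Big)\frac{\alpha_t}2.
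\end{align}

Now run the algorithm with a modified oracle that answers with $\max_{j\le t}\psi_j$ in step $t$. The $n$ queries of step $t$ then depend only on $u_1,\dots,u_{t-1}$ and on the algorithm's randomness. Given these, each $u_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension $d-t+1$. By the spherical cap bound~\cite{Ball}, a given query $w$ has $|\ip{u_j}w|>\eta$ with probability at most $2e^{-(d-K)\eta^2/2}$.

By a union bound, with probability at least $1-2nK^2e^{-(d-K)\eta^2/2}$, all queries of every step $t\le K$ are $t$-blind. On this event, induction on $t$ shows that the modified run equals the true run. So~\eqref{eq:blind} gives
\begin{align}\label{eq:single}
R_i(T)\ge\Big(1-2nK^2e^{-(d-K)\eta^2/2}\Big)\Big(1-\frac\theta4\Big)\frac12\sum_{t=1}^K\alpha_t.
\end{align}
For $\theta=1$, the first factor is at least $1/2$ whenever $d\ge CK^5\log(2n)$. Taking $K=\min\{T,\lfloor(d/(C\log(2n)))^{1/5}\rfloor\}$ gives $R_i(T)\ge c\log(K+1)$, which proves (b).

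\textit{Remark 3:} In~\eqref{eq:single}, take $K=T$, $\theta=1/\log T$ and $d\ge T^5\log(2n)$, and rescale. As $T\to\infty$, this gives regret at least $(1-o(1))\frac{L^2}{2\sigma}\log T$ on a suitable ball. Online gradient descent guarantees $\frac{L^2}{2\sigma}(1+\log T)$ against any adversary~\cite{HAK}. In high dimension, one fixed noiseless function is thus as hard as an adversary, including the leading constant.

\subsection{Noise}
This part is the usual reduction to mean estimation, as in~\cite{HK}. Draw $\vartheta$ uniformly from $[-1,1]$. Let all data points be signs $x$ with mean $\vartheta$, with cost $\frac12\norm w^2-x\ip uw$. Then $w^*=\vartheta u$.

After $m$ observations, the smallest possible mean squared error in estimating $\vartheta$ is the expected posterior variance, $2/(3(m+2))$. The whole network has seen $n(t-1)$ data points before step $t$. Hence
\[
R_i(T)\ge\sum_{t=1}^T\frac1{3(n(t-1)+2)}\ge\frac{\log T}{9n}.
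\]
This proves (c) and completes the proof of Theorem~\ref{thm:lower}.\hfill$\blacksquare$

\section{Future Work}\label{sec:future}
For stationary streams, heterogeneity, non-smoothness and noise each add one term to the minimax regret, and each term is now known up to a constant. Two corners remain. One is the additive $\log\log n$ gap when $d<\log^2(2n)$. The other is the term $\log\gamma$ in the noisy setting, which matters only if the aspect ratio of $\W$ is superpolynomial in $d$. We also do not know whether the network term in Theorem~\ref{thm:convex} is tight.

MOGD relies on a fixed tree, and its batch version uses centers of gravity, which are expensive to compute. It would be useful to obtain the same guarantees by gossip on a changing network. A further question is whether one algorithm can be optimal for stationary and adversarial streams simultaneously.

\section*{Appendix: Proof of Lemma~\ref{lem:local}}
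Write $f=f_i$ and $g=g_i$. For lazy projection and cutting planes, $\phi$ is the Moreau envelope
\[
\phi(y)=\min_{w\in\W}\Big\{f(w)+\frac\lambda2\norm{w-y}^2\Big\}.
\]
It is convex on $\mathbb{R}^d$, its gradient is $\lambda$-Lipschitz, and $f-L^2/(2\lambda)\le\phi\le f$ on $\W$. Let $p^*$ be the minimizer for the given input $y$, and let $v^*=\nabla\phi(y)=\lambda(y-p^*)$. Strong convexity of the minimand gives $\lambda\norm{y-p^*}^2\le f(y)-f(p^*)$, so $\norm{y-p^*}\le L/\lambda$.

\emph{Lazy projection.} The vector $h_j$ is the average of $\hat g_1,\dots,\hat g_j$ with weights proportional to $1,\dots,j$. So $\E\norm{h_j}^2\le L^2$, and item~1 follows because projections are non-expansive.

Let $\omega_j=2j/(B(B+1))$ and $p=w_{B+1}=\proj{y-h_B/\lambda}$. Put $\Psi_j(w)=\ip{\hat g_j}w+\frac\lambda2\norm{w-y}^2$. The point $w_{j+1}$ minimizes $\sum_{l\le j}\omega_l\Psi_l$ over $\W$. By induction, $\sum_j\omega_j\Psi_j(w_{j+1})\le\sum_j\omega_j\Psi_j(p)$. Also
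\[
\Psi_j(w_j)-\Psi_j(w_{j+1})\le\norm{\nabla\Psi_j(w_j)}\,\norm{w_j-w_{j+1}}\le\frac{2(\norm{\hat g_j}+\norm{h_{j-1}})^2}{\lambda(j+1)}.
\]
Thus $\Lambda=\sum_j\omega_j(\Psi_j(w_j)-\Psi_j(p))$ satisfies $\E\Lambda\le16L^2/(\lambda B)$. Define
\[
\xi=\sum_j\omega_j\big(\hat g_j-g(w_j)\big),\qquad Z=\sum_j\omega_j\ip{\hat g_j-g(w_j)}{y-w_j}.
\]
Both are sums of martingale differences, and $\E\norm\xi^2\le L^2\sum_j\omega_j^2\le2L^2/B$. Consider
\[
\ell_0(w)=\sum_j\omega_j\big[f(w_j)+\ip{g(w_j)}{w-w_j}\big]+\ip{v-h_B}{w-p}.
\]
The last term is non-positive on $\W$ by the definition of $p$, so $\ell_0\le f$ on $\W$. The gradient of $\ell_0$ is $\bar v=v-\xi$. Consequently $\ell=\ell_0-\norm{\bar v}^2/(2\lambda)$ satisfies $\ell\le\phi$ on all of $\mathbb{R}^d$. This gives item~2 and the lower bound in item~3.

Let $\Gamma_0=\phi(y)-\ell(y)\ge0$. Evaluate $\ell\le\phi$ at $y+(\bar v-v^*)/\lambda$ and use the smoothness of $\phi$. This gives $\norm{\bar v-v^*}^2\le2\lambda\Gamma_0$. Next,
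\[
\phi(y)\le\sum_j\omega_j\Big[f(w_j)+\frac\lambda2\norm{w_j-y}^2\Big]=\ell_0(y)-\frac{\norm v^2}{2\lambda}+\Lambda+Z.
\]
Since $\norm{\bar v}^2-\norm v^2\le-2\ip{\bar v}\xi$, we obtain
\[
\Gamma_0\le\Lambda+Z-\frac{\ip{\bar v}\xi}\lambda\le\Lambda+Z-\frac{\ip{v^*}\xi}\lambda+\frac{\Gamma_0}2+\frac{\norm\xi^2}\lambda.
\]
Hence $\E\Gamma_0\le36L^2/(\lambda B)$. Finally,
\[
\phi(w)\le\ell(w)+\Gamma_0+\ip{v^*-\bar v}{w-y}+\frac\lambda2\norm{w-y}^2\le\ell(w)+2\Gamma_0+\lambda\norm{w-y}^2.
\]
So item~3 holds with $\Gamma=2\Gamma_0$.

\emph{Smoothing.} Let $\phi(w)=\E f((1-\beta)w+\beta Y_1)$. This function is convex, and $|\phi-f|\le L\beta D\le L^2/\lambda$. Item~1 is immediate. The vector $V(w)=(1-\beta)\E g((1-\beta)w+\beta Y_1)$ is a subgradient of $\phi$ at $w$. The reply is an average of $B$ independent unbiased estimates of $V(y)$. So item~2 holds with $\ell(w)=\phi(y)+\ip{V(y)}{w-y}$.

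Take two balls of radius $r$ whose centers are a distance $h$ apart. Their symmetric difference has volume at most $2h$ times that of an equatorial section. This is at most $h$ times the surface area, which equals $dh/r$ times the volume of one ball. If $\beta<1$, we apply this with $r=\beta D/\gamma=L/(\gamma\lambda)$ and find that $V$ is $\gamma d\lambda$-Lipschitz. If $\beta=1$, then $V=0$. In both cases,
\[
\phi(w)\le\phi(y)+\ip{V(w)}{w-y}\le\ell(w)+\gamma d\lambda\norm{w-y}^2,
\]
which is item~3 with $\Gamma=0$.

\emph{Cutting planes.} Item~1 holds because all queries lie in $\mathcal K_1$. Let $\epsilon=e^{-B/(3d)}$. We claim that for each $w\in\mathcal K_1$ there is a $j$ with
\[
\ip{h_j}{w_j-w}\le4\epsilon L^2/\lambda.
\]
This is trivial if some $h_j$ is zero. Otherwise we use Gr\"unbaum's theorem~\cite{Gru}: a half-space whose boundary passes through the center of gravity of a convex body contains at most a fraction $1-1/e$ of its volume. Since $(1-1/e)^B<\epsilon^d$, some point $(1-\epsilon)w+\epsilon w'$ with $w'\in\mathcal K_1$ is removed by some cut $j$. For this cut, $\ip{h_j}{w_j-w}<\epsilon\ip{h_j}{w'-w}$. The claim follows from $\norm{h_j}\le2L$ and $\norm{w'-w}\le2L/\lambda$.

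By the minimax theorem, the chosen weights satisfy $\sum_j\omega_j\ip{h_j}{w_j-w}\le4\epsilon L^2/\lambda$ for all $w\in\mathcal K_1$, including $w=p^*$. The $h_j$ are subgradients of the $\lambda$-strongly convex function $f+\frac\lambda2\norm{\cdot-y}^2$. So $p=\sum_j\omega_jw_j$ minimizes this function to within $4\epsilon L^2/\lambda$, and
\[
\norm{v-v^*}=\lambda\norm{p-p^*}\le\sqrt{8\epsilon}\,L.
\]
Items~2 and~3 now hold with $\xi=0$, $\ell(w)=\phi(y)+\ip v{w-y}-D\norm{v-v^*}$ and $\Gamma=2D\norm{v-v^*}\le6LDe^{-B/(6d)}$.\hfill$\blacksquare$

\end{document}
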